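# Signed Completion: The Exact Horizon Exponent for Calibrating Best-of-M Policies at a Fixed Competitor Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate completion calibrates a best-of-$M$ policy by comparing each logged action with fresh competitors. When selection acts at each of $H$ steps, it needs on the order of $M^H$ logged episodes. We determine how far any procedure can improve on this with a fixed budget of $R\ge M-1$ competitors per logged step. In the worst case over environments and behavior policies, as $H\to\infty$, the required number of episodes has a sharp exponential threshold. Its exponent is the derivative of a complex interpolation norm on $\mathbb C^{R+1}$. It lies strictly between the Kullback–Leibler rates of the exact probability ratios and of the completion weights. A rule with signed weights attains it and keeps finite-sample marginal coverage. For pure selection with the original $M-1$ competitors, the optimal base lies between $0.47M$ and $0.71M$ for $M\ge3$, and between $1.32$ and $1.56$ for $M=2$. For small selection probability, we obtain the leading term of the exponent in closed form.

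## 1 Introduction

A prediction bound for a policy that selects among sampled actions must be calibrated on the errors that selection produces. Candidate completion (Anonymous, 2027) obtains those errors from a log and a sampler for the behavior policy. Under pure selection, it draws $M-1$ competitors at each logged state and keeps an episode when the logged action wins every time. The kept episodes are exact target samples, but only a fraction $M^{-H}$ survive.

That paper proves this fraction optimal, under an equality condition, for exact rejection of whole trajectories. Calibration needs only a quantile, so the discarded episodes could still be useful. They are hard to use because a few comparisons measure an action's probability ratio with noise, and the noise accumulates along the episode. We ask how many episodes are necessary when the number of competitors per step stays fixed.

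**The key idea.** Let some episodes count negatively. Given its comparisons, an episode that lost several times is biased toward low-scoring actions. Positive averaging preserves this bias, whereas signed averaging can cancel it. Cancellation costs variance, so a weight has two relevant norms: one for bias and one for variance. The complex interpolation norms between them multiply exactly over steps. This reduces the $H$-step question to one step. We call the resulting rule *signed completion*.

**A simple example.** Take best-of-two selection, one competitor per step, and $1.6^H$ episodes. With probability tending to one, every logged episode loses more than 5% of its comparisons, so candidate completion keeps nothing. From the same comparisons, signed completion returns a valid bound whose expected coverage error is exponentially small in $H$. With $1.3^H$ episodes, every procedure fails on some problem, although exact probability ratios would make that many sufficient.

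**Contributions.** **Calibration:** we give a valid rule whose worst-case coverage error is optimal at every sample size and horizon, up to a factor depending only on the coverage level. **Threshold:** we identify the exact horizon exponent for every fixed budget $R\ge M-1$. The lower bound covers procedures that use the full states, actions, and numerical scores. **Evaluation:** we show that nonnegative weights computed from the comparisons cannot attain this exponent, bound it explicitly at $R=M-1$, and find its leading term under weak selection.

## 2 Related Work

**Evaluating best-of-$M$ policies from samples.** Anonymous (2027) introduces the setting, the rejection rule, and unbiased weights from a shared competitor pool. Schweisthal et al. (2026) use such pooled weights for doubly robust evaluation of one selection step. Both use nonnegative unbiased weights. We allow arbitrary procedures and study long horizons.

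**The sample size of importance sampling.** Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log weight concentrates. Wang and Goel (2026) use clipped weights in conformal prediction. Applying truncation to the completion weights gives the strongest earlier bound we know for our problem, the rate $D_R$ below. For pure selection with $M-1$ competitors, it is still $M^H$. We improve on $D_R$ at every budget $R\ge M-1$.

**Estimating functionals from indirect observations.** The duality between linear estimators and two-point lower bounds is established (Donoho, 1994; Polyanskiy and Wu, 2019), and Theorem 1 follows that pattern. Zhang et al. (2026) use polynomial count scores to extrapolate pass@$N$. To show that numerical scores add nothing to comparisons, we use a lemma of Gravin et al. (2022).

**Interpolation and tensor powers.** The complex method is due to Calderón (1964); we cite it from Bergh and Löfström (1976). Li et al. (2026) use it, with duality, to find exponential rates of $K$-functionals of tensor powers in quantum information. Our multiplicativity step is of the same kind. Our threshold also requires showing that the functional tends to one, which an exponential rate does not decide. For this we combine approximations at two rates, a device that appears in a different form in Gao et al. (2026).

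## 3 Problem Setup

**Policies and errors.** The behavior policy is $\mu$. With probability $\epsilon\in(0,1]$, the target policy executes the best of $M\ge2$ behavior draws under a score $g(s,a)$, with uniform tie-breaking. Otherwise it executes one behavior draw. Put $C=1+\epsilon(M-1)$. An $H$-step episode has prediction error $E=G-Y_H$, for a fixed predictor $G$ and outcome $Y_H$. Let $F$ be the CDF of $E$ under the target policy. The bound $G-q$ then has coverage $F(q)$.

**Allowed procedures.** A procedure sees $n$ independent behavior episodes and $R\ge M-1$ fresh draws from $\mu(\cdot\mid S_t)$ at each logged step. It knows $M,\epsilon,g,G,Y_H$ and the state and action spaces. It has no other access to $\mu$ or the environment. It may randomize, and it returns $q\in[-\infty,\infty]$. For $\alpha\in(0,1/2]$, its *gap* is
$$\operatorname{gap}(q)=\operatorname{dist}\big(1-\alpha,\ [F(q-),F(q)]\big).$$
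For continuous $F$ this is $|F(q)-(1-\alpha)|$. Returning $q=+\infty$ has gap $\alpha$. Worst cases range over all problems of this form, with no limit on the number of states or actions.

**Percentiles and loss counts.** Attach an independent uniform tie-breaker to every action. After termination, use dummy actions with constant score. If the logged action has score $g_t$ and tie-breaker $\xi_t$, its unobserved percentile is
$$U_t=\mu\big(g(S_t,\cdot)<g_t\mid S_t\big)+\xi_t\,\mu\big(g(S_t,\cdot)=g_t\mid S_t\big).$$
Its observed *loss count* $K_t\in\{0,\dots,R\}$ is the number of competitors that beat it. In every problem the $U_t$ are independent uniforms, $K_t$ is conditionally $\mathrm{Binomial}(R,1-U_t)$, and
$$F(x)=\mathbb E_\mu[\Lambda(U)\mathbf 1\{E\le x\}],\qquad \Lambda(u)=\prod_t\ell(u_t),\qquad \ell(u)=1-\epsilon+\epsilon Mu^{M-1}.\tag{1}$$
Appendix A.1 verifies these facts. In particular, the vector $K$ is uniform on $\{0,\dots,R\}^H$.

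For a weight $W$ on count vectors and a function $f$ on $[0,1]^H$, define the adjoint operators
$$BW(u)=\mathbb E[W(K)\mid U=u],\qquad Tf(k)=\mathbb E[f(U)\mid K=k].$$
All $L^p$ norms use uniform probability measures. The shared-pool weight of Anonymous (2027), with ties broken at random, is
$$w(k)=1-\epsilon+\epsilon M\binom{R-k}{M-1}\Big/\binom{R}{M-1}.$$
It satisfies $Bw=\ell$, so $Bw^{\otimes H}=\Lambda$.

## 4 Signed Completion

### 4.1 Choose weights that balance bias and variance

Define
$$\Phi_H(t)=\min_W\big\{\|\Lambda-BW\|_{L^1}+t\|W\|_{L^2}\big\},\qquad \rho=\Phi_H(4/\sqrt n).\tag{2}$$
The minimum is over real weights of either sign. This convex problem involves neither the environment nor the data.

**Algorithm 1** Signed completion

1. Let $W$ attain $\rho$ in Equation (2). If $\rho>\alpha$, return $q=+\infty$.
2. For each episode $i$, record its count vector $K^{(i)}$ and error $E_i$.
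3. Form $\widehat F(x)=n^{-1}\sum_iW(K^{(i)})\mathbf 1\{E_i\le x\}$.
4. Return the smallest $q$ with $\widehat F(q)\ge1-\alpha+\rho$, or $+\infty$ if there is none.

**Theorem 1 (Valid and near-optimal calibration).** *In the setting of Section 3, for all $n$ and $H$, Algorithm 1 satisfies*
$$\mathbb E F(q)\ge1-\alpha,\qquad \mathbb E\operatorname{gap}(q)\le2\rho.$$
*Every procedure has worst-case expected gap at least $\alpha\rho/64$.*

**Proof idea.** The two terms in Equation (2) bound the bias and fluctuation of $\widehat F$. The dual problem supplies a change of rewards that moves the target law but barely changes the joint law of counts and errors. Appendices A.1 and A.2 give the proof.

### 4.2 Reduce the horizon to one step

On complex-valued weights, define
$$\|W\|_{[0]}=\|BW\|_{L^1},\qquad \|W\|_{[1]}=\|W\|_{L^2}.$$
The first is a norm because Bernstein polynomials are linearly independent. It is at most the second, by Jensen's inequality.

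Call a family $(W_z)$ *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic inside. For $0<\theta<1$, Calderón's interpolation norm is
$$\|W\|_{[\theta]}=\inf\Big\{\max_{j=0,1}\ \sup_{s\in\mathbb R}\|W_{j+is}\|_{[j]}:\ (W_z)\text{ admissible},\ W_\theta=W\Big\}.$$
Apply this to the one-step weight $w\in\mathbb C^{R+1}$ and set
$$L^\star=\lim_{\theta\downarrow0}\frac2\theta\log\|w\|_{[\theta]}.\tag{3}$$
The limit exists by convexity and depends only on $(M,\epsilon,R)$.

**Theorem 2 (Exact horizon exponent).** *Fix $M\ge2$, $\epsilon\in(0,1]$, $R\ge M-1$, and $\alpha\in(0,1/2]$. Let $H\to\infty$.*

*(a) If $n\ge e^{LH}$ with $L>L^\star$, the worst-case expected gap of Algorithm 1 tends to zero exponentially in $H$.*

*(b) If $n\le e^{LH}$ with $L<L^\star$, there are two priors on finite problems whose data laws have total-variation distance $o(1)$. The target error equals $1$ with probability $1-o(1)$ in every problem from the first, and equals $0$ with probability $1-o(1)$ in every problem from the second. Every procedure therefore has worst-case expected gap at least $\alpha(1-\alpha)-o(1)$.*

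Below the threshold, no procedure does much better in the worst case than returning no bound.

**Why one step determines the threshold.** The interpolation norm of $w^{\otimes H}$ is exactly $\|w\|_{[\theta]}^H$. Integrating an admissible family along the two edges of the strip splits $w^{\otimes H}$ into a part with small bias norm and a part with controlled variance. Conversely, any nontrivial split below $L^\star$ would make the interpolation norm too small at $\theta$ of order $1/H$. Appendix A.3 gives both arguments.

## 5 Evaluating the Exponent

### 5.1 Signed weights help at every fixed budget

The Kullback–Leibler rates of the exact ratios and of the completion weights are
$$D_\infty=\int_0^1\ell\log\ell,\qquad D_R=\mathbb E[w\log w].$$
Both calibration rules of Anonymous (2027) need rate $\log C$. The ordinary rule retains $nC^{-H}$ episodes on average. The weighted rule is finite only if the total weight, whose mean is $n$, reaches $C^H(1-\alpha)/\alpha$.

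**Theorem 3 (Strict separation).** *Under the conditions of Theorem 2,*
$$D_\infty<L^\star<D_R\le\log C.$$
*Moreover, suppose $n\le e^{LH}$ with $L<D_R$. There are problems on which, for any nonnegative weights that sum to one and are computed from the loss counts, the weighted $(1-\alpha)$-quantile of the logged errors has coverage tending to zero in probability.*

Thus the noise in the comparisons has an unavoidable exponential cost, and nonnegative weighting of the counts pays a strictly larger one.

### 5.2 Pure selection with the original competitors

**Theorem 4 (Explicit bases).** *Let $\epsilon=1$ and $R=M-1$. For $M\ge3$,*
$$0.47M<e^{L^\star}\le\frac{7M}{6\sqrt e}<0.71M.$$
*For $M=2$, $\ 1.32<e^{L^\star}<1.56$.*

Table 1: **Base of the exponential episode requirement** under pure selection. The first two rows use $M-1$ competitors per step.

| Method | $M=2$ | $M\ge3$ |
|---|---|---|
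| Completion, or the best nonnegative count weights | $2$ | $M$ |
| **Signed completion (optimal)** | in $(1.32,\,1.56)$ | in $(0.47M,\,0.71M)$ |
| Exact ratios (extra information) | $2/\sqrt e\approx1.21$ | $Me^{1/M-1}$ |

### 5.3 A closed form under weak selection

For $1\le j\le M-1$, define $h_j$ and $t_j>0$ by
$$h_j=\sqrt{2j+1}\prod_{i=1}^j\frac{M-i}{M+i},\qquad \cosh t_j=\prod_{i=1}^j\frac{R+1+i}{R+1-i}.$$

**Theorem 5 (Weak selection).** *For fixed $M\ge 2$ and $R\ge M-1$, as $\epsilon\to0$,*
$$L^\star=\frac{\epsilon^2}{2}\sum_{j=1}^{M-1}h_j^2\,t_j\coth t_j+O(\epsilon^3).$$

The rates $D_\infty$ and $D_R$ have the same expansion with $t_j\coth t_j$ replaced by $1$ and $\cosh t_j$, respectively. For $M=2$ and $R=1$, the completion weights therefore triple the exact-ratio exponent as $\epsilon\to0$. The unavoidable factor is exactly $\frac{3}{2\sqrt2}\log(3+2\sqrt2)\approx1.87$.

**Proof idea for Theorems 3–5.** Analytic families of weights bound $L^\star$ from above, and analytic families of test functions bound it from below. Under weak selection we find a matching pair. Appendices A.4–A.7 give the proofs.

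## 6 Conclusion

The episodes that candidate completion discards are enough to reduce its data requirement exponentially, with no additional competitors. Equation (3) gives the exact limit of that reduction.

The lower bound uses very large state and action spaces and a cap on competitors at each logged step. It does not cover procedures that concentrate unlimited draws on a few episodes. For pure selection we bound the exponent but do not have an elementary expression for it. We make no claim about running time or about the size of the gain at short horizons.

## A Proofs

### A.1 Why signed weights give a valid bound

**Idea.** The joint law of percentiles and counts is the same in every problem. The error of $\widehat F$ can therefore be bounded in advance and added to the quantile level.

**The percentile representation.** The variable $U_t$ is a randomized probability integral transform, so it is uniform given $S_t$ and the past. Hence the $U_t$ are independent uniforms. Comparing scores and then tie-breakers agrees almost surely with comparing percentiles. Given the episode and $U$, the counts are therefore independent $\mathrm{Binomial}(R,1-U_t)$ variables.

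A candidate with percentile $u$ beats $M-1$ others with probability $u^{M-1}$. Summing over the $M$ candidate positions, the target's law of the action and its tie-breaker has density $\ell(u)$ relative to behavior. Multiplying over steps gives Equation (1).

**Uniform error.** Let $Z=\sup_x|\widehat F(x)-F(x)|$. Since $\mathbb E\widehat F(x)=\mathbb E[BW(U)\mathbf 1\{E\le x\}]$, the bias at every $x$ is at most $\|\Lambda-BW\|_{L^1}$.

List the episode weights as $W_{(1)},\dots,W_{(n)}$ in order of increasing error, and let $\sigma_i$ be independent random signs. Symmetrization and Doob's $L^2$ inequality give
$$\mathbb E\sup_x|\widehat F(x)-\mathbb E\widehat F(x)|\le\frac2n\,\mathbb E\max_{m\le n}\Big|\sum_{i\le m}\sigma_iW_{(i)}\Big|\le\frac{4\|W\|_{L^2}}{\sqrt n}.$$
Thus $\mathbb EZ\le\rho$.

**Coverage.** If $\rho>\alpha$, coverage is one and the gap is $\alpha<\rho$. Otherwise, including when $q=+\infty$,
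$$F(q)\ge1-\alpha+\rho-Z,\qquad F(q-)\le1-\alpha+\rho+Z.$$
Hence $\mathbb EF(q)\ge1-\alpha$ and $\operatorname{gap}(q)\le\rho+Z$. This proves the guarantees in Theorem 1.

### A.2 Why no procedure can do better

**Idea.** Give each state its own unknown score scale, so that the actions reveal only their order. Then perturb the rewards along a solution of the dual of Equation (2).

We use Lemma 2.4 of Gravin et al. (2022). *For every $m$ and $\delta>0$, there are $N$ and a random strictly increasing map $\psi:[m]\to[N]$ such that the laws of the sets $\psi(I)$ and $\psi(J)$ are within total variation $\delta$ whenever $|I|=|J|$.*

**Lemma 1.** *Fix $n$, $H$, a measurable $f:[0,1]^H\to[-1,1]$, and numbers $0<c\le\beta\le1/2$ and $\eta>0$. There are two priors, labeled $\pm$, on finite problems with $E\in\{0,1\}$ and with common spaces, score, predictor, and outcome definition, such that:*

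- *in every problem from prior $\pm$, the target probability of $E=1$ is within $\eta$ of $\beta\pm c\int f\Lambda$;*
- *the two prior-averaged data laws are within total variation $2c\sqrt{n/\beta}\,\|Tf\|_{L^2}+\eta$.*

**Step 1: build the problems.** Let $f_m$ be the average of $f$ over grid cubes of side $1/m$. Then $|f_m|\le1$ and $f_m\to f$ in $L^2$.

The initial state is a uniform label in $[N']$. Actions lie in $[N]$, and a transition appends the action to the state. Set $g(s,a)=a$. The prior assigns an independent copy $\psi_s$ of $\psi$ to each state. The behavior policy draws a uniform index $j\in[m]$ and plays $\psi_s(j)$, whose percentile is $(j-1+\xi)/m$.

Set $G=0$ and let $Y_H$ be the last reward. This reward is $-1$ with probability $\beta\pm cf_m(U)$ and $0$ otherwise. For fixed maps, the last state and action determine all the indices, so this is a Markov reward. Define it arbitrarily on unreachable pairs. By Equation (1), the target probability of $E=1$ is $\beta\pm c\int f_m\Lambda$.

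**Step 2: reduce the data to counts and errors.** The labels, indices, tie-breakers, and errors are jointly independent of the maps. Condition on them. Outside an event of probability at most $n^2/N'+nH(R+1)^2/m$, the labels are distinct and so are the $R+1$ indices at each step.

Each step then uses a map that has not been used before. Given all earlier steps, its set of $R+1$ actions has a law within $\delta$ of that of $\psi([R+1])$. So the data can be simulated from the errors and the orderings of the percentiles at each step, with total-variation error at most
$$n^2/N'+nH(R+1)^2/m+nH\delta.$$
Competitors are exchangeable, so given the counts and errors, the orderings are uniform among those compatible with the counts. The simulation thus needs only $(K^{(i)},E_i)_{i\le n}$, and it is the same for both signs.

**Step 3: compare the reduced laws.** The vector $K$ is uniform, and $\Pr(E=1\mid K)=\beta\pm cTf_m(K)$. For one episode, the KL divergence from the law with $c=0$ is at most the chi-square divergence
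$$\frac{c^2\|Tf_m\|_{L^2}^2}{\beta(1-\beta)}\le\frac{2c^2\|Tf_m\|_{L^2}^2}{\beta}.$$
Pinsker's inequality and the triangle inequality bound the $n$-episode distance by $2c\sqrt{n/\beta}\,\|Tf_m\|_{L^2}$. Take $m$ and $N'$ large and $\delta$ small. ∎

**The dual problem.** The objective in Equation (2) equals
$$\sup_{|f|\le1}\Big\{\int f\Lambda-\mathbb E[W\,Tf]+t\|W\|_{L^2}\Big\}.$$
The expression in braces is convex in $W$. It is affine and weak-* continuous in $f$, which ranges over a weak-* compact convex set. The minimax theorem gives
$$\Phi_H(t)=\max\Big\{\int f\Lambda:\ |f|\le1,\ \|Tf\|_{L^2}\le t\Big\}.\tag{4}$$

**The lower bound in Theorem 1.** Take a maximizer at $t=4/\sqrt n$, and apply Lemma 1 with $\beta=\alpha$ and $c=\alpha/16$. The data laws are within $1/2+\eta$. Under prior $+$, every $q<1$ has gap at least $c\rho-\eta$. Under prior $-$, the same holds for every $q\ge1$. One of these two events has probability at least $1/4-\eta/2$ under its prior. Letting $\eta\to0$ gives $\alpha\rho/64$. ∎

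### A.3 Why the threshold is sharp

**Standard facts.** The Poisson kernels of the strip are
$$P_j(\theta,s)=\frac{\sin\pi\theta}{2(\cosh\pi s-(-1)^j\cos\pi\theta)},\qquad j=0,1,$$
with masses $1-\theta$ and $\theta$. We use three facts about a finite-dimensional complex space with two norms (Bergh and Löfström, 1976, Theorem 4.6.1, Corollary 4.5.2, and Lemma 4.3.2).

- **(F1)** The function $\theta\mapsto\log\|x\|_{[\theta]}$ is convex, and $\|x\|_{[\theta]}\le\|x\|_{[0]}^{1-\theta}\|x\|_{[1]}^\theta$.
- **(F2)** The dual of $\|\cdot\|_{[\theta]}$ is the $\theta$-interpolation norm of the two dual norms.
- **(F3)** Admissible families satisfy $\log\|x_\theta\|_{[\theta]}\le\sum_j\int\log\|x_{j+is}\|_{[j]}\,P_j(\theta,s)\,ds$.

For our norms, the maximum principle also gives $\|x\|_{[0]}\le\|x\|_{[\theta]}$. Hence $\|\cdot\|_{[\theta]}\to\|\cdot\|_{[0]}$ as $\theta\downarrow0$. Since $\|w\|_{[0]}=1$, convexity shows that the limit in Equation (3) exists and that $\|w\|_{[\theta]}\ge e^{\theta L^\star/2}$.

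**Step 1: multiply over steps.** We claim that
$$\|w^{\otimes H}\|_{[\theta]}=\|w\|_{[\theta]}^H.\tag{5}$$
Both endpoint norms multiply on tensor powers. Taking tensor powers of admissible families proves "$\le$".

Now let $\phi$ be a linear functional on one-step weights. At either endpoint, the dual norm of $\phi^{\otimes H}$ is at most the $H$th power of that of $\phi$. At endpoint $1$ this is a Hilbert space identity. At endpoint $0$, Hahn–Banach gives $\phi(x)=\int fBx$ with $\|f\|_\infty$ equal to the dual norm, and $f^{\otimes H}$ represents $\phi^{\otimes H}$. By (F2) and tensor powers of admissible families, the same inequality holds at $\theta$. Applying it to a functional that norms $w$ proves "$\ge$".

**Step 2: above the threshold.** Write $x=w^{\otimes H}$. Let $(x_z)$ be admissible, with $x_\theta=x$ and edge norms at most $Q$. The Poisson formula for $t^{\theta-z}x_z$ gives
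$$x=X_0+X_1,\qquad X_j=\int t^{\theta-j-is}x_{j+is}P_j(\theta,s)\,ds.$$
Here $\|X_0\|_{[0]}\le(1-\theta)t^\theta Q$ and $t\|X_1\|_{[1]}\le\theta t^\theta Q$. Taking real parts increases neither norm. Using $W=\operatorname{Re}X_1$ and Equation (5),
$$\Phi_H(t)\le t^\theta\|w\|_{[\theta]}^H.\tag{6}$$
If $L>L^\star$, choose $\theta$ with $\|w\|_{[\theta]}<e^{\theta L/2}$. For $n\ge e^{LH}$, Equation (6) makes $\rho$ exponentially small. Theorem 1 then gives Theorem 2(a).

**Step 3: below the threshold.** Fix $L_1<L^\star<L_2$. For $j=1,2$, let $W_j$ attain $\varphi_j=\Phi_H(e^{-L_jH/2})$. The zero weight shows that $\varphi_j\le1$, so
$$\|x-W_j\|_{[0]}\le\varphi_j,\qquad \|W_j\|_{[1]}\le e^{L_jH/2}.$$
Step 2 gives $\varphi_2\to0$. We show that $\varphi_1\to1$.

Put $A=\max\{L_2,2\log\|w\|_{[1]}\}$. Fix $a>0$ and take $\theta=2a/H$. Apply (F1) to each term of $x=W_1+(W_2-W_1)+(x-W_2)$. With Equation (5), this gives
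$$e^{aL^\star}\le\|x\|_{[\theta]}\le2e^{aL_1}+2^\theta(\varphi_1+\varphi_2)^{1-\theta}e^{aL_2}+2^\theta\varphi_2^{1-\theta}e^{aA}.$$
Let $H\to\infty$, and then $L_2\downarrow L^\star$. We obtain
$$\liminf_{H\to\infty}\varphi_1\ge1-2e^{-a(L^\star-L_1)}.$$
Since $a$ is arbitrary, $\varphi_1\to1$.

**Step 4: return to calibration.** Let $n\le e^{LH}$ and $L<L_1<L^\star$. Equation (4) supplies $f$ with $\int f\Lambda\to1$ and $\sqrt n\,\|Tf\|_{L^2}\to0$. Lemma 1 with $\beta=c=1/2$ and $\eta=1/H$ gives the two priors.

Let $p$ be the probability of $q\ge1$ under prior $+$. The two expected gaps are at least $(1-p)(1-\alpha)-o(1)$ and $p\alpha-o(1)$. Their maximum is at least $\alpha(1-\alpha)-o(1)$. This proves Theorem 2(b). ∎

### A.4 How analytic families bound the exponent

**Idea.** Differentiate (F3) at $\theta=0$, once for weights and once for functionals.

Define $m_j(s)=\pi/[2(\cosh\pi s-(-1)^j)]$. Then $P_j/\theta\to m_j$ as $\theta\downarrow0$, and $P_j/\theta\le2m_j$ for $\theta\le1/2$. The function $m_1$ is the logistic density with variance $1/3$, and $m_0(s)=\pi\sum_{k\ge1}ke^{-k\pi|s|}$. The logistic characteristic function and termwise integration give
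$$\int\cos(ts)\,m_1=\frac t{\sinh t},\qquad\int(1-\cos ts)\,m_0=t\coth t-1,\qquad\int|s|^pm_0=\frac{2\Gamma(p+1)\zeta(p)}{\pi^p}\quad(p>1).\tag{7}$$

**Lemma 2.** *(a) Let $(w_z)$ be admissible and holomorphic near $0$, with $w_0=w$. If the first integrand below has integrable positive part, then*
$$L^\star\le-2\operatorname{Re}\mathbb E w_0'+2\int\log\|w_{is}\|_{[0]}\,m_0(s)\,ds+2\int\log\|w_{1+is}\|_{[1]}\,m_1(s)\,ds.$$
*(b) Let $f_z$ be bounded functions on $[0,1]$, for $z$ in the strip, with $f_0=1$ and $|f_{is}|\le1$. If $(Tf_z)$ is admissible and extends holomorphically near $0$, then*
$$L^\star\ge2\operatorname{Re}\frac{d}{dz}\Big|_{z=0}\int f_z\ell-2\int\log\|Tf_{1+is}\|_{L^2}\,m_1(s)\,ds.$$

**Proof.** (a) Let $\phi_\theta$ have dual $[\theta]$-norm one, with $\phi_\theta(w)=\|w\|_{[\theta]}$. These functionals are bounded. Any limit point as $\theta\downarrow0$ has the form $x\mapsto\int fBx$ with $|f|\le1$ and $\int f\ell=1$. Since $\ell>0$ almost everywhere, $f=1$. Thus $\phi_\theta(x)\to\mathbb Ex$, and
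$$\|w_\theta\|_{[\theta]}\ge\operatorname{Re}\phi_\theta(w_\theta)=1+\theta\big(L^\star/2+\operatorname{Re}\mathbb Ew_0'\big)+o(\theta).$$
Insert this in (F3) and divide by $\theta$. Pass to the limit using dominated convergence for positive parts and Fatou's lemma for negative parts.

(b) Consider the functional $x\mapsto\int f_zBx=\mathbb E[x\,Tf_z]$. Its dual $[0]$-norm is at most one on the left edge. Its dual $[1]$-norm is $\|Tf_z\|_{L^2}$. By (F2) and (F3),
$$\log\Big|\int f_\theta\ell\Big|\le\log\|w\|_{[\theta]}+\int\log\|Tf_{1+is}\|_{L^2}P_1(\theta,s)\,ds.$$
Divide by $\theta$ and pass to the limit in the same way. ∎

### A.5 Why the base falls below M

This section proves Theorem 4. Here $\epsilon=1$, $R=M-1$, and $w(k)=M\mathbf 1\{k=0\}$.

**Idea.** Completion multiplies the weight by zero for each lost comparison. Replace zero by a complex number on a circle along which the bias norm stays controlled.

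Set $y=z/(4-z)$ and $w_z(k)=My^k$. This family is admissible, with $w_0=w$ and $\mathbb Ew_0'=1/4$. Also,
$$Bw_z(u)=M\big(u+y(1-u)\big)^{M-1},\qquad\|w_z\|_{[1]}^2=M\sum_{k<M}|y|^{2k}.$$
On the right edge, $|y|^2=(1+s^2)/(9+s^2)$. On the left edge, put $r=|y|$, so that $r\le\min\{1,|s|/4\}$. There $\operatorname{Re}y=-r^2$, and hence
$$|u+y(1-u)|^2=(1-r^2)u^2+r^2(2u-1)^2.\tag{8}$$

**Upper bound for $M\ge3$.** The function $v\mapsto v^{(M-1)/2}$ is convex, so Equation (8) gives
$$\|w_{is}\|_{[0]}\le M\int_0^1\big[(1-r^2)u^{M-1}+r^2|2u-1|^{M-1}\big]du=1.$$
Summing the geometric series gives $\|w_{1+is}\|_{[1]}^2\le M(9+s^2)/8$, whose $m_1$-mean is $7M/6$. Lemma 2(a) and Jensen's inequality yield $L^\star\le\log(7M/6)-1/2$.

**Upper bound for $M=2$.** Now $\|w_{1+is}\|_{[1]}^2=4-16/(9+s^2)$. This is concave in $s^2$, so its $m_1$-mean is at most $16/7$.

Write Equation (8) as $V=u^2+r^2(1-4u+3u^2)$, and put $d=\max\{u,r\}$. Integrating $2\sqrt V\le V/d+d$ gives
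$$\|w_{is}\|_{[0]}\le1+r^2\Big(\log\frac1r-\frac76+2r-\frac{r^2}2\Big)\le1+J(r),\qquad J(r)=r^2\Big(\log\frac1r-\frac76+2r\Big).$$
The function $J$ is increasing, since $J'(r)/r\ge2\log3-4/3>0$. Thus $\log\|w_{is}\|_{[0]}\le J(|s|/4)$.

The last identity in Equation (7), and its derivative at $p=2$, give
$$\int s^2m_0=\tfrac23,\qquad\int|s|^3m_0<0.466,\qquad\int s^2\log(1/|s|)\,m_0<\tfrac23(0.792).$$
Therefore
$$2\int J(|s|/4)\,m_0<\frac{\log4+0.792-7/6}{12}+\frac{0.466}{16}<0.114.$$
Lemma 2(a) gives $e^{L^\star}\le\frac{16}7e^{0.114-1/2}<1.56$.

**Lower bounds.** Use $f_z(u)=u^{bMz}$ with $b>0$. Since $\int\ell\log u=-1/M$ and $|Tf_{1+is}|\le Tf_1$, Lemma 2(b) gives
$$e^{L^\star}\ge e^{-2b}/\|Tf_1\|_{L^2}^2.$$
Given $K=k$, the percentile is $\mathrm{Beta}(M-k,k+1)$. Hence
$$Tf_1(k)=\prod_{j=M-k}^M\frac j{j+bM}\le(1+b)^{-(k+1)}.$$
It follows that $e^{L^\star}\ge M(2b+b^2)e^{-2b}$, which exceeds $0.47M$ at $b=(\sqrt5-1)/2$. For $M=2$, take $b=1/2$ instead. Then $Tf_1=(2/3,1/3)$ and $e^{L^\star}\ge18/(5e)>1.32$. ∎

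### A.6 Why nonnegative weights fall short

This section proves Theorem 3.

**The strict inequalities.** Since $w\le C$ and $\mathbb Ew=1$, we have $D_R\le\log C$. Lemma 2(b) with $f_z=\ell^{z/2}$ gives
$$L^\star\ge D_\infty-\log\|T\sqrt\ell\|_{L^2}^2.$$
Given $K$, the variable $\ell(U)$ is not constant. Jensen's inequality is therefore strict, so $\|T\sqrt\ell\|_{L^2}^2<1$ and $L^\star>D_\infty$.

If $\epsilon=1$ and $R=M-1$, then $D_R=\log M$, and Theorem 4 gives $L^\star<D_R$. In every other case, $w$ takes at least two distinct positive values. Set $w_z=w^{1-z/2}$ where $w>0$, and zero elsewhere. Then $-2\mathbb Ew_0'=D_R$ and $\|w_{1+is}\|_{[1]}=1$. For almost every $s$, the two positive values receive different phases, so $|Bw_{is}|<\ell$ on $(0,1)$. The first integral in Lemma 2(a) is strictly negative, and $L^\star<D_R$.

**Nonnegative weights: idea.** Below rate $D_R$, all logged count histograms lie on one side of a hyperplane. The target histogram lies on the other.

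Choose $L'>0$ with $L<L'<D_R$. Let $\mathcal C$ be the compact convex set of distributions on $\{0,\dots,R\}$ whose KL divergence from uniform is at most $L'$. By the method of types, an episode's count histogram lies outside $\mathcal C$ with probability at most $(H+1)^{R+1}e^{-L'H}$. With probability tending to one, all $n$ histograms lie in $\mathcal C$.

The distribution $p^*=w/(R+1)$ has divergence $D_R$, so it lies outside $\mathcal C$. Separation gives a vector $v$ with $\sum_kv(k)p^*(k)=1$ and $\sum_kv(k)p(k)\le-1$ for all $p\in\mathcal C$. Because $B$ is injective and $T$ is its adjoint, $TB$ is invertible. Thus $v=Th$ for a polynomial $h$.

Take one state, uniform actions on $[0,1]$, score $a$, and reward $-h(a)/H$. Let $G=0$ and let $Y_H$ be the total reward, so that $E=H^{-1}\sum_th(U_t)$. Under the target policy, $E$ has mean $\int h\ell=\mathbb E[wv]=1$ and variance $O(1/H)$. Hence $F(0)\to0$.

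Now condition on counts whose histograms all lie in $\mathcal C$. Each logged error has conditional mean at most $-1$ and variance $O(1/H)$. By Chebyshev's inequality, the expected total weight on positive errors is $O(1/H)$. The weighted quantile is therefore at most zero with probability tending to one, and its coverage is then at most $F(0)$. ∎

### A.7 Why the bounds match under weak selection

This section proves Theorem 5.

**Idea.** To second order in $\epsilon$, both bounds in Lemma 2 separate over Legendre polynomials. One hyperbolic sine is optimal in each coordinate.

Let $p_j$ be the orthonormal Legendre polynomials on $[0,1]$. Their moments give $\ell=1+\epsilon\sum_{j=1}^{M-1}h_jp_j$. The operator $BT$ is the Bernstein–Durrmeyer operator of degree $R$. By Derriennic (1981),
$$BTp_j=r_jp_j,\qquad r_j=\prod_{i=1}^j\frac{R+1-i}{R+1+i},\qquad 0\le j\le R.$$
In particular, $r_j=1/\cosh t_j$ for $1\le j\le M-1$. It follows that
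$$\|x\|_{[1]}^2=\sum_{j=0}^R r_j^{-1}\Big|\int p_jBx\Big|^2,\qquad\|Tf\|_{L^2}^2=\sum_{j=0}^Rr_j\Big|\int p_jf\Big|^2.\tag{9}$$
Below, sums run over $1\le j\le M-1$, and error terms are uniform in $s$.

**Upper bound.** Define $w_z$ by
$$Bw_z=1+\epsilon\sum_jh_j\frac{\sinh(t_j(1-z/2))}{\sinh t_j}\,p_j.$$
Then $w_0=w$ and $\mathbb Ew_z=1$ for all $z$. On the left edge, apply $|a+ib|\le a+b^2/(2a)$ with $a=\operatorname{Re}Bw_{is}=1+O(\epsilon)$. On the right edge, use Equation (9). This gives
$$2\log\|w_{is}\|_{[0]}\le(1+O(\epsilon))\frac{\epsilon^2}2\sum_jh_j^2\coth^2t_j\,(1-\cos t_js),$$
$$2\log\|w_{1+is}\|_{[1]}\le\frac{\epsilon^2}2\sum_jh_j^2\,\frac{\cosh t_j\,(\cosh t_j-\cos t_js)}{\sinh^2t_j}.$$
Integrate using Equation (7). In Lemma 2(a), the coefficient of $\epsilon^2h_j^2/2$ is, up to $O(\epsilon)$,
$$\coth^2t_j\,(t_j\coth t_j-1)+\coth^2t_j-\frac{t_j\cosh t_j}{\sinh^3t_j}=t_j\coth t_j.$$

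**Lower bound.** Take
$$f_z=\exp\Big(\epsilon\sum_ja_j(z)p_j\Big),\qquad a_j(z)=h_j\coth t_j\,\sinh(t_jz/2).$$
Then $f_0=1$ and $|f_{is}|=1$. The derivative term in Lemma 2(b) equals $\epsilon^2\sum_jh_j^2t_j\coth t_j$. At $z=1+is$, Equation (9) gives
$$\|Tf_z\|_{L^2}^2=1+\epsilon^2\sum_j\big(\operatorname{Re}(a_j^2)+r_j|a_j|^2\big)+O(\epsilon^3)=1+\frac{\epsilon^2}2\sum_jh_j^2\cosh t_j\cos t_js+O(\epsilon^3).$$
By Equation (7), the $m_1$-integral of its logarithm is $\frac{\epsilon^2}2\sum_jh_j^2t_j\coth t_j+O(\epsilon^3)$. Subtracting this from the derivative term matches the upper bound. ∎
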